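# Nearly Tight Regret for Online Bandit Learning with Offline Preference Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are often tuned first on a fixed collection of pairwise preferences and then on numerical scores gathered online. Agnihotri, Jain, Ramachandran and Wen modeled this as a finite-armed linear bandit with preferences from a rater of limited competence, and proposed the posterior sampling algorithm $\mathsf{warmPref\text{-}PS}$. We determine the worst-case Bayesian regret in their model up to logarithmic factors. The result holds for every horizon, number of arms, dimension, dataset size, level of competence and sampling distribution. We prove that $\mathsf{warmPref\text{-}PS}$ attains this rate and that no policy improves on it. The rate has several regimes, including one of order $T^{3/4}N^{-1/4}$ for $T$ online rounds and $N$ comparisons. Our lower bound also shows that the regret bound previously stated for the algorithm cannot hold as written. The main tool is an information-ratio inequality for posterior sampling when the data reveal part of the order of the arms.

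## 1 Introduction

A preference dataset records which of two outputs a rater liked better. It may cover few of the possible pairs, its labels are noisy, and the rater may disagree with the eventual user. A learner that later receives numerical rewards must resolve the remaining uncertainty by exploring. We ask how much exploration is still needed.

Agnihotri et al. [1] posed this question for a $K$-armed linear bandit in dimension $d$. Their learner starts with $N$ comparisons from a rater with deliberateness $\beta$ and knowledgeability $\lambda$. Their main theorem is an upper bound on the Bayesian regret of $\mathsf{warmPref\text{-}PS}$. It requires every arm to be sampled with positive probability, and it comes with no lower bound in terms of the data.

We give matching upper and lower bounds. For example, when the compared arms are drawn uniformly and $T\ge\min(K,d)$, the worst-case regret is

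$$
\min\left\{\sqrt{\min(K,d)\,T},\ \ \Big(1-\frac{2}{K^2}\Big)^{N}\sqrt{\Big(1+\frac{K^2}{N}\Big)T}+\min\Big\{\frac{T^{3/4}\sqrt{K}}{N^{1/4}\sqrt\beta},\ \frac{KT}{\beta\sqrt N}\Big\}+\frac T\lambda\right\},
$$

up to logarithmic factors and an additive constant.

**Relevance to RLHF.** The three summands correspond to three defects of data used in reinforcement learning from human feedback (RLHF). The first is the cost of good outputs that were never compared with each other. The second is the cost of label noise. The third is the cost of disagreement between rater and user, and more labels do not reduce it.

**Contributions of this paper.**

(i) We bound the regret of posterior sampling by the independence number of a graph of order relations certified by the data (Theorem 4.3).

(ii) We derive a regret bound for the unmodified $\mathsf{warmPref\text{-}PS}$ algorithm under every sampling distribution, including those that omit some arms (Theorem 4.4).

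(iii) We prove a matching lower bound for all policies, using only Gaussian priors (Theorem 5.1).

(iv) We give an instance on which [1, Theorem 4.6] asserts regret $O(\sqrt{\ln T})$ although every policy has regret $\Omega(\sqrt T)$ (Corollary 5.3). Our theorem thus corrects that result and is optimal up to logarithms. We use no result of [1].

**Related work.** The competence model is due to Hao et al. [2], who studied demonstrations. They analyzed posterior sampling through a small data-dependent set that is likely to contain the optimal arm, and [1] follows that approach. We keep their idea of an object built only for the analysis, but replace the set by a directed graph. Both arguments build on the information ratio of Russo and Van Roy [3].

He et al. [4] design algorithms for multi-armed bandits whose offline and online feedback differ in type, including offline preferences followed by online rewards. Our subject is the Bayesian linear model of [1], the role of the rater's competence, and the optimality of posterior sampling itself. Wang et al. [5] collect both kinds of feedback online. Cheung and Lyu [6] give tight bounds for biased offline rewards. The follow-up [7] to [1] studies simple regret with online trajectory preferences. We know of no earlier matching bounds for the model of [1].

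Independence numbers are familiar from bandits with feedback graphs [8, 9], and the second inequality of Lemma A.2 is a form of [8, Lemma 5]. In those problems an edge supplies an extra observation. Here it supplies only an inequality between two means, so the information ratio needs a different argument. Ranking by counts of wins or losses is classical; see [10]. Our lower bound adapts the change of measure in [11] to Gaussian priors and offline comparisons.

## 2 Preliminaries

We use the model of [1]. Arm $a\in[K]$ has a vector $x_a\in\mathbb R^d$ and mean reward $r_a=\langle x_a,\theta\rangle$, where $\theta\sim\mathcal N(m_0,\Sigma_0)$. In round $t$ the learner selects $A_t$ and observes $R_t=r_{A_t}+\eta_t$, with independent $\eta_t\sim\mathcal N(0,1)$. Let $A^\star$ maximize $r_a$, with ties broken by index. An arm $a$ is *$\Delta$-optimal* if $r_a\ge r_{A^\star}-\Delta$.

The rater holds $\vartheta=\theta+\xi/\lambda$, where $\xi\sim\mathcal N(0,\mathbf I_d)$ is independent of $\theta$, and values arm $a$ at $u_a=\langle x_a,\vartheta\rangle$. The dataset $\mathcal D_0$ has $N$ records, which are independent given $(\theta,\vartheta)$. In each record, two arms $a,b$ are drawn independently from a fixed distribution $\mu$, and

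$$
P(a\text{ beats }b\mid\theta,\vartheta)=\sigma\big(\beta(u_a-u_b)\big),\qquad \sigma(z)=\frac1{1+e^{-z}}.
$$

We write $\mathcal D_t$ for $\mathcal D_0$ together with the first $t$ online observations.

Fix $K,d,T\ge2$, $N\ge1$, $\beta,\lambda\in(0,\infty)$ and $\mu$. An *instance* is a choice of vectors with $\|x_a\|_2\le1$, a mean $m_0\in\mathbb R^d$, and a covariance $0\prec\Sigma_0\preceq\mathbf I_d$. Our upper bounds also hold when the noise variance is below one, so other scales are covered by rescaling. Set

$$
L=\ln(KTN),\qquad \delta=e^{-4L},\qquad \bar K=\min(K,d,T).
$$

The letters $c$ and $C$ denote positive universal constants.

**Notion of regret.** The Bayesian regret of a policy $\pi$ is

$$
\mathscr{BR}_T(\pi)=\mathbb E\sum_{t=1}^T(r_{A^\star}-r_{A_t}),
$$

where the expectation includes the rater and the dataset.

**Notion of coverage.** Number the arms so that $\mu_1\le\dots\le\mu_K$. A record compares two distinct members of a set $S$ with probability $q(S)=\sum_{a<b,\ a,b\in S}2\mu_a\mu_b$. For $2\le k\le K$, define

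$$
n_k=\frac{2N}{k}\,q([k]),\qquad
\Delta_k=\begin{cases}1/(\beta\sqrt{n_k})&\text{if } n_k>1/8,\\ \infty&\text{otherwise,}\end{cases}
\qquad \rho=(1-2\mu_1\mu_2)^N .
$$

Thus $n_k$ is the expected number of comparisons per arm within the $k$ least sampled arms. The number $\rho$ is the probability that the two least sampled arms never meet. For $|S|=k$ and $k\le j\le K$,

$$
Nq(S)\ge \frac{kn_k}2,\qquad \frac{n_j}{j-1}\ge\frac{n_k}{k-1}. \tag{1}
$$

The first inequality holds because $[k]$ minimizes $q$ among sets of size $k$. The second follows by averaging the first over the $k$-subsets of $[j]$.

The rate that we establish is

$$
\boxed{\ \mathfrak R=\rho\sqrt T+\max_{2\le k\le\bar K}\ \min\Big\{\sqrt{kT},\ T\Big(\Delta_k+\frac1\lambda\Big)\Big\}.\ } \tag{2}
$$

## 3 The Preference-Warmed Posterior Sampling Algorithm

The algorithm $\mathsf{warmPref\text{-}PS}$ of [1] has three steps.

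1. **Offline conditioning.** Condition the prior on $\mathcal D_0$, using the known $\beta$ and $\lambda$.
2. **Arm selection.** In round $t$, sample a parameter from the law of $\theta$ given $\mathcal D_{t-1}$ and play its optimal arm.
3. **Online conditioning.** Add $(A_t,R_t)$ to the data.

Write $P_t$ and $\mathbb E_t$ for probability and expectation given $\mathcal D_{t-1}$. Under $P_t$, the arm $A_t$ is independent of $\theta$ and has the law of $A^\star$. The posterior is not Gaussian, but it keeps the two properties that we need.

**Lemma 3.1.** *Under $P_t$, the law of $\theta$ is log-concave, and $\mathbb E_t e^{s(r_a-\mathbb E_tr_a)}\le e^{s^2/2}$ for every arm $a$ and every $s\in\mathbb R$.*

*Proof.* The function $\sigma$ is log-concave. The offline likelihood of $\theta$ is therefore the integral over $\vartheta$ of a jointly log-concave function, and it is log-concave by Prékopa's theorem [12]. The online likelihood is also log-concave. Since $\Sigma_0^{-1}\succeq\mathbf I_d$, the posterior density is $e^{-\|\theta\|^2/2}$ times a log-concave function.

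Every density of this form has covariance at most $\mathbf I_d$ by the Brascamp–Lieb inequality [13]. Exponential tilting preserves the form. Hence the log moment generating function of $r_a$ has second derivative at most one. ∎

## 4 Analysis of $\mathsf{warmPref\text{-}PS}$

Section 4.1 describes the order relations that the offline data establish. Section 4.2 turns these relations into a regret bound.

### 4.1 Informativeness of Offline Preference Data

A small set containing $A^\star$ need not exist. Take $x_a=e_a$ and the prior $\mathcal N(0,\tau^2\mathbf I_K)$. For any fixed $N$, the data become independent of $A^\star$ as $\tau\to0$. A set that is likely to contain $A^\star$ must then contain most arms. We therefore use a notion that tolerates near ties.

**Definition 4.1.** A *$\Delta$-certificate*, for $\Delta>0$, is a rule that maps $\mathcal D_0$ to a directed graph on $[K]$ containing all loops. The rule may also name one arm as the *leader*. With probability at least $1-\delta$, both of the following must hold:

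- every arm $b$ with an edge $b\to A^\star$ is $\Delta$-optimal;
- the leader, if one is named, is $\Delta$-optimal.

We write $\alpha$ for the independence number of the graph. This is the largest size of a set with no edge, in either direction, between distinct members.

We use three constructions. In each, all loops are added. The algorithm computes none of them.

- **Win graph.** Put $b\to a$ if $b$ beat $a$ at least once. The leader is the first arm, if any, from which every arm can be reached in at most three steps.
- **Majority graph.** Put $b\to a$ if $b$ beat $a$ at least as often as $a$ beat $b$. The leader is the first arm from which every arm can be reached in at most two steps.
- **Loss graph at level $k$.** Let $X_a$ count the records lost by $a$, where a record pairing $a$ with itself counts as one loss. Call $a$ *measured* if $X_a\ge n_k/9$. Put $b\to a$ if both are measured and $X_b/\mu_b\le X_a/\mu_a$. No leader is named.

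**Lemma 4.2.** *Let $\chi=7\sqrt L/\lambda$ and $2\le k\le K$.*

*(i) The win graph is a $(15L/\beta+\chi)$-certificate. It has no leader with probability at most $16\rho$. If $n_k>0$, then $\alpha\le\lceil6L/n_k\rceil(k-1)$ with probability at least $1-\delta$.*

*(ii) If $n_2\ge64L$, the majority graph is a $(16\sqrt L\,\Delta_2+\chi)$-certificate. It always has a leader, and $\alpha=1$.*

*(iii) If $n_k\ge331^2L$ and $\beta\chi\le1$, the loss graph at level $k$ is a $(331\sqrt L\,\Delta_k+\chi)$-certificate, and $\alpha\le k$ with probability at least $1-\delta$.*

*Proof sketch.* For (i), a large upset is unlikely, and every large set of arms contains a compared pair. Part (ii) follows from a Chernoff bound. For (iii), any $k$ arms meet each other often, so one of them loses often. All but $k-1$ arms therefore have accurately measured loss rates. Near the top of the ranking, a small ratio of loss rates forces a small difference in value. The full proof is in Appendix A.1. ∎

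### 4.2 Regret Bound

The next theorem shows that posterior sampling exploits every certificate.

**Theorem 4.3.** *For every instance and every $\Delta$-certificate, $\mathsf{warmPref\text{-}PS}$ satisfies both*

$$
\mathscr{BR}_T\le18\,T\Delta+36L\sqrt T\;\mathbb E\sqrt\alpha+3 \tag{3}
$$

*and*

$$
\mathscr{BR}_T\le31L\,T\Delta\;\mathbb E\alpha+36L\sqrt T\;\mathbb E\big[\sqrt\alpha\,\mathbf 1\{\text{no leader}\}\big]+3. \tag{4}
$$

*Proof sketch.* If $b\to a$, then arm $b$ has nearly the optimal reward whenever $a$ is optimal. Playing $b$ is therefore either nearly harmless or informative about $A^\star$. A small independence number makes such pairs common under every posterior. The optimal reward itself varies with the identity of $A^\star$, and we control this variation by comparing quantiles. For (4), log-concavity shows that an arm with a fair chance of nearly tying the leader cannot be much worse in expectation. The full proof is in Appendix A.2. ∎

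Choosing the certificate according to the parameters gives the main result.

**Theorem 4.4.** *For every sampling distribution $\mu$ and every instance,*

$$
\mathscr{BR}_T(\pi_{\mathsf{warmPref\text{-}PS}})\le C\,L^3\,\mathfrak R+C .
$$

*The factor $L^3$ can be replaced by $L^{3/2}$ unless $1/8<n_2<64L$.*

For uniform sampling, the maximum in (2) can be evaluated.

**Corollary 4.5.** *Let $\mu$ be uniform and $\kappa=K^2/N$, so that $\rho=(1-2/K^2)^N$. Up to universal constant factors,*

$$
\mathfrak R\asymp\min\left\{\sqrt{\bar KT},\ \ \rho\sqrt{(1+\kappa)T}+\min\Big\{\frac{T^{3/4}\kappa^{1/4}}{\sqrt\beta},\frac{T\sqrt\kappa}{\beta}\Big\}+\frac T\lambda\right\}.
$$

Both statements are proved in Appendix A.3. To read the formula, take $\bar K=K$ and let $\lambda\to\infty$. If $T\ge\beta^2K^2$, there are three regimes.

| Dataset size | Order of $\mathfrak R$ |
|---|---|
| $N\le T/\beta^2$ | $\sqrt{KT}$ |
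| $T/\beta^2\le N\le K^2T/\beta^2$ | $T^{3/4}N^{-1/4}\sqrt{K/\beta}$ |
| $N\ge K^2T/\beta^2$ | $KT/(\beta\sqrt N)$ |

If instead $\beta\to\infty$, the rate is $K\sqrt{T/N}$ for $K\le N\le K^2$, and it decays exponentially in $N/K^2$ afterwards.

## 5 A Matching Lower Bound

**Theorem 5.1.** *For every $K,d,T,N,\beta,\lambda$ and $\mu$, there is an instance on which every policy $\pi$ satisfies*

$$
\mathscr{BR}_T(\pi)\ge \frac{c\,\mathfrak R}{\ln K}.
$$

The proof is in Appendix A.4. The policy may know the prior and all model parameters. Together with Theorem 4.4, this gives

$$
\frac{c\,\mathfrak R}{\ln K}\ \le\ \sup_{\text{instances}}\ \inf_\pi\ \mathscr{BR}_T(\pi)\ \le\ \sup_{\text{instances}}\mathscr{BR}_T(\pi_{\mathsf{warmPref\text{-}PS}})\ \le\ CL^3\mathfrak R+C .
$$

**Remark 5.2.** The hard instance raises the prior means of the $k$ least sampled arms by $1+\ln(16N)/\beta+\sqrt{2\ln(16N)}/\lambda$. Comparisons with the other arms then reveal little. The model permits any prior mean, and this offset is bounded when $\beta$ and $\lambda^2$ are at least $\ln(16N)$. Particular instances can have regret well below $\mathfrak R$.

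The lower bound also explains why our rate is sometimes larger than the one stated in [1].

**Corollary 5.3.** *Let $K=d=2$, let $\mu$ be uniform, and let the prior be $\mathcal N(0,\mathbf I_2)$. For every large $T$, there are $N,\beta,\lambda$ and arm vectors for which the bound in [1, Theorem 4.6] is $O(\sqrt{\ln T})$, while every policy has $\mathscr{BR}_T\ge c\sqrt T$.*

Appendix A.5 restates that bound and verifies the example.

## 6 Conclusion

The rate (2) describes, up to logarithmic factors, the worst-case value of offline preferences in the model of [1]. Exact posterior sampling attains it without modification. The sharp logarithmic factors remain open. So do guarantees for unknown competence and for the bootstrapped approximation proposed in [1].

## A Appendix

| Section | Content |
|---|---|
| A.1 | The three certificates (Lemma 4.2) |
| A.2 | Posterior sampling with a certificate (Theorem 4.3) |
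| A.3 | The main upper bound (Theorem 4.4 and Corollary 4.5) |
| A.4 | The lower bound (Theorem 5.1) |
| A.5 | The earlier bound (Corollary 5.3) |

### A.1 Constructing the Certificates

Each $u_a-r_a$ is a centered Gaussian with variance at most $\lambda^{-2}$. With probability at least $1-2Ke^{-6L}\ge1-\delta/4$, all of these have absolute value at most $\sqrt{12L}/\lambda$. In that case

$$
|(u_a-u_b)-(r_a-r_b)|\le\chi\qquad\text{for all }a,b. \tag{5}
$$

The remaining probabilities in this section are conditional on $(\theta,\vartheta)$.

#### A.1.1 The Win Graph

**Accuracy.** In a given record, the winner's value is more than $5L/\beta$ below the loser's with probability at most $e^{-5L}$. With probability at least $1-Ne^{-5L}\ge1-\delta/4$, this happens in no record. A path of at most three edges from $b$ to $A^\star$ then gives $u_b\ge u_{A^\star}-15L/\beta$. Together with (5), this proves the certificate property.

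**Independence number.** Let $j=1+\lceil6L/n_k\rceil(k-1)$. If $j>K$, there is nothing to prove. Otherwise (1) gives $n_j\ge6L$. An independent set contains no compared pair, so

$$
P(\alpha\ge j)\le K^je^{-jn_j/2}\le e^{-2Lj}\le\delta .
$$

**Existence of a leader.** We may assume $\rho\le1/16$. Let $q=2\mu_1\mu_2$, and list the arms as $a_1,\dots,a_K$ in nonincreasing order of $u$. For $i<j$, a given record is a win of $a_i$ over $a_j$ with probability at least $q/2$. For different pairs, these outcomes are mutually exclusive.

Suppose that $j\ge3$ and that $a_j$ cannot be reached from $a_1$ in at most two steps. Then the edge $a_1\to a_j$ is absent. For each $1<i<j$, at least one of $a_1\to a_i$ and $a_i\to a_j$ is also absent. There are $2^{j-2}$ ways to select these absent edges, and each selection has $j-1$ distinct edges. By Bernoulli's inequality, the probability is at most

$$
2^{j-2}\big(1-(j-1)q/2\big)^N\le2^{j-2}\rho^{(j-1)/2}.
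$$

The sum over $j\ge3$ is at most $2\rho/(1-2\sqrt\rho)\le4\rho$.

The arms $a_1$ and $a_2$ are never compared with probability at most $\rho$. Outside all these events, either $a_1\to a_2$ and $a_1$ reaches every arm in two steps, or $a_2\to a_1$ and $a_2$ reaches every arm in three steps. This proves (i). ∎

#### A.1.2 The Majority Graph

Every pair has an edge, so $\alpha=1$ and the graph contains a tournament. Every tournament has a vertex that reaches all others in at most two steps [14], so a leader exists.

Let $z_0=8\sqrt{L/n_2}\le1$, and suppose that $z=\beta(u_a-u_b)\ge z_0$. Let $W$ be the number of wins of $b$ over $a$ minus the number of wins of $a$ over $b$. Then

$$
P(b\to a)\le\mathbb Ee^{zW/2}=\Big(1-2\mu_a\mu_b\big(1-\operatorname{sech}(z/2)\big)\Big)^N .
$$

Since $\cosh(z_0/2)\ge1+z_0^2/8$, we have $1-\operatorname{sech}(z/2)\ge z_0^2/9$. The probability is therefore at most $e^{-n_2z_0^2/9}\le e^{-7L}$.

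By a union bound, with probability at least $1-\delta/4$, every edge $b\to a$ satisfies $u_b\ge u_a-8\sqrt L\,\Delta_2$. Apply this along paths of at most two edges and use (5). This proves (ii). ∎

#### A.1.3 The Loss Graph

Define the loss rate

$$
\ell_a=\sum_{j=1}^K\mu_j\,\sigma\big(\beta(u_j-u_a)\big).
$$

The count $X_a$ is binomial with mean $\bar X_a=2N\mu_a\ell_a$. For a binomial variable with mean $m$, the Chernoff exponent of either tail at $x$ is at least $x\ln(x/m)-x+m\ge(\sqrt x-\sqrt m)^2$. Hence, with probability at least $1-2Ke^{-6L}\ge1-\delta/4$,

$$
\Big|\sqrt{X_a}-\sqrt{\bar X_a}\Big|\le\sqrt{6L}\qquad\text{for all }a. \tag{6}
$$

Assume (5) and (6). Set $\omega=\sqrt{54L/n_k}$. The hypothesis on $n_k$ gives $45\omega<1$.

**Independence number.** An unmeasured arm has $\bar X_a\le(1+\omega)^2n_k/9<n_k/2$. A comparison within a set has its loser in that set. By (1), every $k$-set $S$ therefore satisfies

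$$
\sum_{a\in S}\bar X_a\ge Nq(S)\ge kn_k/2 .
$$

So at most $k-1$ arms are unmeasured. Any two measured arms are adjacent, which gives $\alpha\le k$.

**Accuracy.** Let $a=A^\star$ and $b\to a$ with $b\ne a$. Both arms are measured, so (6) and $X_b/\mu_b\le X_a/\mu_a$ give

$$
\frac{\ell_b}{\ell_a}\le\Big(\frac{1+\omega}{1-\omega}\Big)^2\le e^{5\omega}.
$$

If $u_b\ge u_a$, then (5) already shows that $b$ is $\chi$-optimal. Otherwise put $y=\min\{1,\beta(u_a-u_b)\}>0$.

By (5), $\beta(u_j-u_a)\le\beta\chi\le1$ for every $j$. Also $(\ln\sigma)'(z)=\sigma(-z)\ge1/9$ for $z\le2$. Comparing the sums term by term gives $\ell_b\ge e^{y/9}\ell_a$. It follows that $y\le45\omega<1$, and so

$$
u_a-u_b\le45\omega/\beta\le331\sqrt L\,\Delta_k .
$$

A final use of (5) proves (iii). ∎

### A.2 Posterior Sampling with a Certificate

#### A.2.1 Two Elementary Lemmas

**Lemma A.1.** *If a real random variable $Z$ is log-concave or constant, and $\Delta>0$, then $\mathbb E[Z]\,P(|Z|\le\Delta)\le3\Delta$.*

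*Proof.* We may assume that $m=\mathbb EZ>\Delta$ and that $Z$ has a density $f$. The survival function $S(x)=P(Z>x)$ is log-concave. For almost every $x$ with $f(x)>0$, and all $s\ge0$,

$$
S(x+s)\le S(x)e^{-sf(x)/S(x)}\le e^{-sf(x)} .
$$

Integrating over $s$ gives $m-x\le\mathbb E(Z-x)_+\le1/f(x)$. Thus $f\le1/(m-\Delta)$ almost everywhere on $[-\Delta,\Delta]$. Hence $(m-\Delta)P(|Z|\le\Delta)\le2\Delta$, which implies the claim. ∎

Write $\mathrm{In}(a)=\{b:b\to a\}$ and $\mathrm{Out}(a)=\{b:a\to b\}$.

**Lemma A.2.** *Consider a directed graph with all loops and independence number at most $\alpha$. Let $w$ be a probability vector on its vertices with all entries at least $e^{-2L}$. For every vertex set $W$,*

$$
\sum_{a,b\in W:\ b\to a}w_aw_b\ge\frac{w(W)^2}{2\alpha}. \tag{7}
$$

*Moreover,*

$$
\max\Big\{\sum_a\frac{w_a}{w(\mathrm{In}(a))},\ \sum_a\frac{w_a}{w(\mathrm{Out}(a))}\Big\}\le5\alpha L. \tag{8}
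$$

*Proof.* By the Motzkin–Straus theorem [15], the ordered pairs in $W$ that are equal or adjacent have total weight at least $w(W)^2/\alpha$. Pairs with $b\to a$ carry at least half of this weight, which gives (7).

Apply (7) to $W_x=\{a:w(\mathrm{In}(a))\le x\}$. The left side is at most $x\,w(W_x)$, so $w(W_x)\le2\alpha x$. Therefore

$$
\sum_a\frac{w_a}{w(\mathrm{In}(a))}=\int_0^{e^{2L}}w(W_{1/y})\,dy\le1+4\alpha L\le5\alpha L .
$$

Reversing the edges gives the other half of (8). ∎

#### A.2.2 The Regret of One Round

Fix a round $t$ and condition on $\mathcal D_{t-1}$. This determines the graph and the leader. Let $p_a=P_t(A^\star=a)$ and $\bar r_b=\mathbb E_tr_b$. For arms $a$ with $p_a>0$, define

$$
v_a=\mathbb E_t[r_a\mid A^\star=a],\qquad D_{ab}=\mathbb E_t[r_b\mid A^\star=a]-\bar r_b .
$$

Put $J_t=\sum_{a,b}p_ap_bD_{ab}^2$. The expected regret of the round is

$$
\mathrm{reg}_t=\sum_ap_a(v_a-\bar r_a)=\sum_a\mathbb E_t\big[(r_a-\bar r_a)\mathbf 1\{A^\star=a\}\big]. \tag{9}
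$$

Let $\mathcal E$ be the event in Definition 4.1, and let $\epsilon=e^{-2L}$. Call the round *regular* if $P_t(\mathcal E^c)\le\epsilon/2$.

Let $H=\{a:p_a\ge\epsilon\}$, which is nonempty, and put $w_a=p_a/p(H)$ for $a\in H$. Lemma A.2 applies to the graph induced on $H$. We will also use $K\sqrt\epsilon\le1/T$.

**Lemma A.3.** *In a regular round, $\mathrm{reg}_t\le18\Delta+18\sqrt{\alpha LJ_t}+1/T$.*

*Proof.* For $a,b\in H$,

$$
v_a-\bar r_b-D_{ab}=\mathbb E_t[r_a-r_b\mid A^\star=a]\ge0 .
$$

The event $\{A^\star=a\}$ is a convex set of parameters. Conditionally on it, $r_a-r_b$ is therefore log-concave or constant. If $b\to a$, this difference lies in $[0,\Delta]$ with conditional probability at least $1-P_t(\mathcal E^c)/p_a\ge1/2$. Lemma A.1 then bounds its conditional mean by $6\Delta$. So for $a,b\in H$,

$$
D_{ab}\le v_a-\bar r_b, \tag{10}
$$

$$
v_a-\bar r_b\le6\Delta+|D_{ab}|\qquad\text{if }b\to a. \tag{11}
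$$

Let $\|\cdot\|$ be the norm of $L^2(w\otimes w)$ on pairs $(a,b)$. Then $\|D\|\le\sqrt{J_t}/p(H)$. Choose quartiles $h$ and $l$ with

$$
w\{\bar r\ge h\}\ge\tfrac14,\quad w\{\bar r\le h\}\ge\tfrac34,\qquad w\{v\le l\}\ge\tfrac14,\quad w\{v\ge l\}\ge\tfrac34 .
$$

*Step 1: one-sided deviations.* If $\bar r_b\ge h$, then (10) gives $|D_{ab}|\ge(h-v_a)_+$ for every $a\in H$. If $v_a\le l$, it gives $|D_{ab}|\ge(\bar r_b-l)_+$ for every $b\in H$. Each condition has weight at least $1/4$. Hence

$$
\|(h-v)_+\|\le2\|D\|,\qquad\|(\bar r-l)_+\|\le2\|D\|. \tag{12}
$$

*Step 2: from means to quartiles.* For an edge $b\to a$, (11) gives

$$
v_a-l\le6\Delta+|D_{ab}|+(\bar r_b-l)_+ .
$$

Integrate this against the probability measure $w_aw_b\mathbf 1\{b\to a\}/w(\mathrm{In}(a))$. Its $a$-marginal is $w$. Its density with respect to $w\otimes w$ has squared norm $\sum_aw_a/w(\mathrm{In}(a))\le5\alpha L$. By Cauchy–Schwarz and (12),

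$$
\sum_aw_av_a-l\le6\Delta+3\sqrt{5\alpha L}\,\|D\|. \tag{13}
$$

An edge $b\to a$ also satisfies $h-\bar r_b\le6\Delta+|D_{ab}|+(h-v_a)_+$. Integrating against $w_aw_b\mathbf 1\{b\to a\}/w(\mathrm{Out}(b))$ gives, in the same way,

$$
h-\sum_bw_b\bar r_b\le6\Delta+3\sqrt{5\alpha L}\,\|D\|. \tag{14}
$$

*Step 3: comparing the quartiles.* The set $W=\{a\in H:v_a\ge l,\ \bar r_a\le h\}$ has weight at least $1/2$. By (7), the edges within $W$ have weight at least $1/(8\alpha)$. On each of them, (11) gives $|D_{ab}|\ge l-h-6\Delta$. Therefore

$$
l-h\le6\Delta+\sqrt{8\alpha}\,\|D\|. \tag{15}
$$

*Step 4: summing.* Add (13), (14) and (15), and multiply by $p(H)$. Since $6\sqrt5+\sqrt8<18$ and $L>1$, the arms in $H$ contribute at most $18\Delta+18\sqrt{\alpha LJ_t}$ to (9). Each other arm contributes at most $\sqrt{p_a\operatorname{Var}_t(r_a)}\le\sqrt\epsilon$, by Cauchy–Schwarz and Lemma 3.1. ∎

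**Lemma A.4.** *In a regular round with a leader, $\mathrm{reg}_t\le31\alpha L\Delta+2/T$.*

*Proof.* Let $\hat a$ be the leader and $Z_a=r_{\hat a}-r_a$. Under $P_t$, this variable is log-concave or constant, with standard deviation at most $2$. Since $r_{\hat a}-\bar r_{\hat a}$ has mean zero, (9) can be written as

$$
\mathrm{reg}_t=\sum_a\mathbb E_t\big[(\mathbb E_tZ_a-Z_a)\mathbf 1\{A^\star=a\}\big].
$$

Let $a\in H$. On $\mathcal E\cap\{A^\star\in\mathrm{Out}(a)\}$, both $a$ and $\hat a$ are $\Delta$-optimal, so $|Z_a|\le\Delta$. This event has probability at least $p(\mathrm{Out}(a))-\epsilon/2$. That is at least $p(\mathrm{Out}(a))/2$, because $a\in\mathrm{Out}(a)$. Lemma A.1 gives

$$
\mathbb E_tZ_a\le\frac{6\Delta}{p(\mathrm{Out}(a))}.
$$

On $\mathcal E$ we also have $-Z_a\le\Delta$. By Cauchy–Schwarz, the part of the $a$-th term that lies on $\mathcal E^c$ is at most $2\sqrt\epsilon$. For $a\notin H$, the whole term is at most $2\sqrt\epsilon$. Using $p_a/p(\mathrm{Out}(a))\le w_a/w(\mathrm{Out}(a))$ and (8), we obtain

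$$
\mathrm{reg}_t\le\Delta+6\Delta\sum_{a\in H}\frac{p_a}{p(\mathrm{Out}(a))}+2K\sqrt\epsilon\le31\alpha L\Delta+\frac2T . \qquad ∎
$$

#### A.2.3 Summing over Rounds

We bound the accumulated information as in [3]. By Lemma 3.1, $r_b+\eta_t$ is sub-Gaussian about its mean under $P_t$, with variance proxy $2$. The variational formula for relative entropy gives

$$
D_{ab}^2\le4\,\mathrm{KL}\big(P_t(r_b+\eta_t\in\cdot\mid A^\star=a)\,\big\|\,P_t(r_b+\eta_t\in\cdot)\big).
$$

Average with weights $p_ap_b$. This gives $J_t\le4I_t(A^\star;(A_t,R_t))$, where $I_t$ is mutual information under $P_t$. By the chain rule, $\sum_t\mathbb E[J_t\mid\mathcal D_0]\le4\ln K$. Consequently,

$$
\sum_{t=1}^T\mathbb E\big[\sqrt{J_t}\mid\mathcal D_0\big]\le2\sqrt{T\ln K}. \tag{16}
$$

In every round, Lemma 3.1 also gives

$$
\mathrm{reg}_t\le\mathbb E_t\max_a(r_a-\bar r_a)\le\sqrt{2\ln K}. \tag{17}
$$

By Markov's inequality, a round is irregular with probability at most $2\delta/\epsilon=2e^{-2L}$. Irregular rounds therefore contribute at most $2Te^{-2L}\sqrt{2\ln K}\le1$ in total.

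Both $\alpha$ and the existence of a leader are determined by $\mathcal D_0$. Summing Lemma A.3 and applying (16) proves (3). To prove (4), use Lemma A.4 when there is a leader and Lemma A.3 otherwise. ∎

### A.3 The Main Upper Bound

**Proof of Theorem 4.4.** We begin with the standard bound from [3]. The matrix $(\sqrt{p_ap_b}\,D_{ab})_{a,b}$ has trace $\mathrm{reg}_t$ and squared Frobenius norm $J_t$. Its rank is at most $\min(K,d)$, because

$$
D_{ab}=\big\langle x_b,\ \mathbb E_t[\theta\mid A^\star=a]-\mathbb E_t\theta\big\rangle .
$$

Thus $\mathrm{reg}_t\le\sqrt{\min(K,d)J_t}$. With (16) and (17), this gives

$$
\mathscr{BR}_T\le2\sqrt{\bar KT\ln K}. \tag{18}
$$

Write $\varepsilon_k=\Delta_k+1/\lambda$. If $T\varepsilon_k>\sqrt{kT}$ for all $2\le k\le\bar K$, then $\mathfrak R\ge\sqrt{\bar KT}$ and (18) suffices. Otherwise, let $k$ be the smallest such index with $T\varepsilon_k\le\sqrt{kT}$. Then $n_k>1/8$ and $\mathfrak R\ge\rho\sqrt T+T\varepsilon_k$.

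We use the following observation. If $\bar\alpha\ge1$ and $\alpha\le\bar\alpha$ with probability at least $1-\delta$, then $\mathbb E\alpha\le\bar\alpha+K\delta\le2\bar\alpha$.

**Case 1: $k\ge3$.** Minimality of $k$ gives $\mathfrak R\ge\sqrt{(k-1)T}$.

If $n_k\ge331^2L$ and $\beta\chi\le1$, use the loss graph. It has $\Delta\le C\sqrt L\,\varepsilon_k$ and $\mathbb E\alpha\le2k$.

Otherwise, either $1/\beta\le331\sqrt L\,\Delta_k$ or $1/\beta\le\chi$. The win graph then has $\Delta\le CL^{3/2}\varepsilon_k$. Since $n_k>1/8$, it also has $\mathbb E\alpha\le CLk$.

In both situations, (3) gives

$$
\mathscr{BR}_T\le CL^{3/2}\big(T\varepsilon_k+\sqrt{kT}\big)+3\le CL^{3/2}\mathfrak R+3 .
$$

**Case 2: $k=2$ and $n_2\ge64L$.** The majority graph always has a leader and has $\alpha=1$. By (4),

$$
\mathscr{BR}_T\le CL^{3/2}T\varepsilon_2+3 .
$$

**Case 3: $k=2$ and $1/8<n_2<64L$.** Use the win graph, with $\bar\alpha=\lceil6L/n_2\rceil\le70L/n_2$. The first term of (4) is at most

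$$
\frac{CL^2T}{n_2}\Big(\frac L\beta+\frac{\sqrt L}\lambda\Big)\le CL^3T\varepsilon_2 .
$$

The second term is at most

$$
36L\sqrt T\big(16\rho\sqrt{\bar\alpha}+\delta\sqrt K\big)\le CL^{3/2}\rho\sqrt T+C .
$$

Only this case needs the factor $L^3$. ∎

**Proof of Corollary 4.5.** Here $n_k=2(k-1)/\kappa$. Write $\varepsilon_k$ as a sum of three terms. The first is $\infty$ for $k\le1+\kappa/16$ and zero otherwise. The second is $1/(\beta\sqrt{n_k})$, and the third is $1/\lambda$. Up to a factor of three, the maximum in (2) is the sum of the maxima for these terms separately.

- The first maximum is zero if $\kappa<16$. If $\kappa\ge16$, it has order $\sqrt{\min(\bar K,\kappa)T}$, and $\rho\ge7/8$. After adding $\rho\sqrt T$, both cases give the order $\min\{\sqrt{\bar KT},\rho\sqrt{(1+\kappa)T}\}$.
- Put $x=\sqrt{T\kappa}/\beta$. The second maximum has order $\sqrt T\max_{2\le k\le\bar K}\min\{\sqrt k,x/\sqrt k\}$. The two expressions cross at $k=x$, so this has order $\sqrt T\min\{\sqrt{\bar K},\sqrt x,x\}$.
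- The third maximum equals $\min\{\sqrt{\bar KT},T/\lambda\}$.

Adding the three gives the formula. ∎

### A.4 The Lower Bound

Fix $2\le k\le\bar K$ and put

$$
\zeta=\tfrac14\min\big\{\sqrt{k/T},\ \max(\Delta_k,1/\lambda)\big\}\le\tfrac14 .
$$

We construct an instance on which every policy satisfies

$$
\mathscr{BR}_T\ge\frac{T\zeta}{3072\ln(8k)}. \tag{19}
$$

Since $T\zeta\ge\frac18\min\{\sqrt{kT},T(\Delta_k+1/\lambda)\}$, this handles the maximum in (2).

**The instance.** Let $\bar\Phi$ be the standard normal tail function. Define $z_0<z_1<z_2$ by $\bar\Phi(z_j)=1/(2^{j+2}k)$. Then $z_0>1$ and $z_2^2\le2\ln(8k)$. On $[z_0,z_1]$, the normal hazard rate is at most $z+1/z\le2z_2$. Hence $z_1-z_0\ge(\ln2)/(2z_2)$.

Take $x_a=e_a$ for $a\le k$ and $x_a=0$ for $a>k$. Let $\theta=m\mathbf 1+\tau g$, where $g\sim\mathcal N(0,\mathbf I_d)$ and

$$
\tau=\frac{\zeta}{2z_2},\qquad m=1+\frac{\ln(16N)}\beta+\frac{\sqrt{2\ln(16N)}}\lambda .
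$$

If $k=K$, the offset is not needed and we take $m=0$. Coordinates beyond the first $k$ play no role.

**Reduction to one raised arm.** For $i\le k$, define the disjoint events

$$
E_i=\big\{g_i\in[z_1,z_2],\ \ |g_j|\le z_0\text{ for all }j\in[k]\setminus\{i\}\big\}.
$$

Each has probability $\frac1{16k}(1-\frac1{2k})^{k-1}\ge\frac1{32k}$. On $E_i$, arm $i$ exceeds every other arm by at least

$$
\tau(z_1-z_0)\ge\frac{\zeta}{12\ln(8k)}. \tag{20}
$$

Draw $h_1,\dots,h_k$ independently from the standard normal law conditioned on $[-z_0,z_0]$. Independently, draw $y$ from the standard normal law conditioned on $[z_1,z_2]$. Replacing $h_i$ by $y$ produces the law of $(g_1,\dots,g_k)$ given $E_i$.

Fix $h$, $y$ and a policy. Let $P^0$ be the law of all offline and online observations when $(g_1,\dots,g_k)=h$. Let $P^i$ be that law after replacing $h_i$ by $y$. The two parameters differ only in coordinate $i$, and by at most $\tau(z_0+z_2)\le\zeta$. We claim that

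$$
\frac1k\sum_{i=1}^k\mathrm{TV}(P^0,P^i)\le\frac38. \tag{21}
$$

To prove this, let $Q^i$ generate the offline data as under $P^0$ and the online rewards as under $P^i$.

**Online observations.** Let $T_i$ count the plays of arm $i$. The chain rule gives $\mathrm{KL}(P^0\|Q^i)\le\zeta^2\,\mathbb E^0[T_i]/2$. By the inequalities of Pinsker and Jensen,

$$
\frac1k\sum_i\mathrm{TV}(P^0,Q^i)\le\frac\zeta2\sqrt{\frac Tk}\le\frac18 .
$$

**Offline observations.** The distance $\mathrm{TV}(Q^i,P^i)$ is at most the total variation distance $s_i$ between the two laws of $\mathcal D_0$. The data depend on $\theta$ only through $\vartheta$. Pinsker's inequality for the two laws of $\vartheta$ gives

$$
s_i\le\lambda\zeta/2. \tag{22}
$$

For a second bound, use the same $\xi$ and the same sampled pairs under both parameters. Given these, the labels are independent. Only labels that compare $i$ with a different arm change their law.

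Under either parameter, $\theta_i\ge m-1$. Against an arm $a>k$, the probability that $i$ loses is therefore at most $\sigma(-\beta(m-1+\xi_i/\lambda))$. By the choice of $m$, this has expectation at most $1/(8N)$. All such labels together contribute at most $1/8$ to $s_i$.

Let $N_i$ count the comparisons between $i$ and $[k]\setminus\{i\}$. Since $\sigma'\le1/4$, the relative entropy between Bernoulli laws with logits $z$ and $z'$ is at most $(z-z')^2/8$. These $N_i$ labels thus have total variation distance at most $\min\{N_i,\beta\zeta\sqrt{N_i}/4\}$. Since $\frac1k\sum_i\mathbb EN_i=n_k$, we obtain

$$
\frac1k\sum_is_i\le\frac18+\min\Big\{n_k,\ \frac{\beta\zeta\sqrt{n_k}}4\Big\}. \tag{23}
$$

If $n_k\le1/8$, then (23) bounds the average by $1/4$. Otherwise, either $\zeta\le\Delta_k/4$ and (23) gives that bound, or $\zeta\le1/(4\lambda)$ and (22) does. This proves (21).

**Regret.** We have $\mathbb E^iT_i\le\mathbb E^0T_i+T\,\mathrm{TV}(P^0,P^i)$ and $\sum_i\mathbb E^0T_i\le T$. By (21),

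$$
\frac1k\sum_i\mathbb E^i[T-T_i]\ge T\Big(1-\frac1k-\frac38\Big)\ge\frac T8 .
$$

Average over $(h,y)$, and use (20) and $P(E_i)\ge1/(32k)$. Regret is nonnegative outside the events $E_i$, so (19) follows.

**The term $\rho\sqrt T$.** Use the same construction with $k=2$ and $\zeta=\frac14\sqrt{2/T}$. The event that arms $1$ and $2$ are never compared has probability $\rho$ and is independent of $(\theta,\xi)$. Conditionally on it, $N_1=N_2=0$, so $s_1,s_2\le1/8$. The argument above then gives conditional regret at least $c\sqrt T$, and hence $\mathscr{BR}_T\ge c\rho\sqrt T$.

The hardest of these finitely many instances has regret at least $c\,\mathfrak R/\ln K$. ∎

If distinct arm vectors are required, replace the zero vectors by distinct vectors of arbitrarily small norm. The joint law of $\theta$ and the observations then changes by an arbitrarily small amount in total variation, uniformly over policies. The regret has a bounded second moment, so the lower bound persists.

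### A.5 The Earlier Bound

Put $\gamma=\min\{1,\ln(T\beta)/\beta\}$ and $\alpha_2=\lambda^{-1}\sqrt{2\ln(2\sqrt d\,T)}$. In our notation, [1] defines

$$
\tilde f_1=\sigma\big(\beta(\gamma+\alpha_2-K\gamma)\big)^N+(1-\mu_1)^{2N},\qquad f_1=\tilde f_1+\frac1T,
$$

$$
f_2=\min\Big\{K^2\gamma^2+\frac{NK}{T\beta}\big(1+e^{K\gamma-\beta\alpha_2}\big)^{-N}+\frac2T,\ K\Big\}.
$$

Its Theorem 4.6 states that

$$
\mathscr{BR}_T\le\sqrt{Tf_2\big(\ln f_2+f_1\ln(K/f_1)\big)}+2\sqrt{2\ln K}\;Tf_1. \tag{24}
$$

**Proof of Corollary 5.3.** Take $K=d=2$, uniform $\mu$, $N=\lceil\log_2T\rceil$ and $\lambda=T$, with $T$ large.

At $\beta=\ln T$ we have $\gamma=1$ and $f_2=2$. At $\beta=8\ln T$ we have $\gamma\le1/4$ and $f_2<1$. By continuity, some $\beta$ between these values gives $f_2=1$. For this $\beta$ we have $\gamma\ge1/8>\alpha_2$, so $\tilde f_1\le2^{-N}+4^{-N}\le2/T$. The right side of (24) is then at most

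$$
\sqrt{3\ln(2T)}+6\sqrt{2\ln2}.
$$

On the other hand, $n_2=N/2$, so $\Delta_2\ge c(\ln T)^{-3/2}\ge\sqrt{2/T}$. The construction of Appendix A.4 with $k=K=2$ therefore uses $\zeta=\frac14\sqrt{2/T}$, whatever the knowledgeability. By (19), every policy has regret at least $c\sqrt T$ for the arms $e_1,e_2$ and the prior $\mathcal N(0,\tau^2\mathbf I_2)$.

Apply this with knowledgeability $\lambda/\tau$. After rescaling $\theta$, it is the same problem as the one with arms $\tau e_1,\tau e_2$, prior $\mathcal N(0,\mathbf I_2)$ and knowledgeability $\lambda$. These arms also satisfy the condition $\|x_1-x_2\|_1\le1$ used in the proofs of [1]. ∎
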